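# The price of an inexact noise level for smoothed discrepancy principles in RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-design kernel regression with Gaussian noise whose variance is known only up to a relative error $\delta\le 1/2$. A spectral filter estimator is stopped once $m$ smoothed empirical risks are all below their thresholds. The smoothing weights are non-negative and act in the eigenbasis of the Gram matrix. Weights and thresholds may vary arbitrarily with time, but do not depend on the responses. For every Gram matrix and every continuous ordered filter, we find, up to absolute constants, the best factor that such rules achieve in an in-sample oracle inequality with remainder $\mathcal O(1/n)$. For eigenvalues of order $i^{-1/s}$ and $A=1+\delta\log(n)/m$, this factor is of order $A/\log^s(eA)$ for gradient descent and $A^{2/(2+s)}$ for kernel ridge regression. It is therefore bounded exactly when $\delta\log n=\mathcal O(m)$. In these two cases, if $m=1$ and the noise may be correlated, plugging in a spectral quadratic estimator of the variance does not improve the order.

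**Keywords.** Non-parametric regression, kernels, stopping rules, lower bounds.

**Résumé.** En régression à noyau, à plan fixe et avec un bruit gaussien dont la variance est connue à une erreur relative $\delta\le1/2$ près, nous étudions les règles d'arrêt fondées sur $m$ risques empiriques lissés par des poids spectraux positifs déterministes. Pour toute matrice de Gram et tout filtre ordonné continu, nous déterminons à constantes absolues près le meilleur facteur d'une inégalité oracle en norme empirique, avec un reste en $\mathcal O(1/n)$.

**Mots-clés.** Régression non paramétrique, noyaux, règles d'arrêt, bornes inférieures.

## 1 Introduction

An iterative learning algorithm in a reproducing kernel Hilbert space (RKHS) eventually fits the noise, so it needs an early stopping rule. The discrepancy principle stops when the residuals are about as small as the noise. This requires a value for the noise level, and we ask how accurate that value has to be.

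Three versions of the principle have been studied. The first compares the empirical risk with a threshold. Blanchard, Hoffmann and Reiß [2, 3] obtain oracle inequalities with a remainder of order $\sqrt r/n$, where $r$ is the rank, and corresponding lower bounds for spectral cut-off. They allow a relative error of order $r^{-1/2}$ in the variance.

The second version smooths the residuals first [4, 5, 6, 7], possibly with time-dependent weights [8]. For spectral cut-off and polynomial eigenvalue decay, Stankewitz [5] removes the dimension from the remainder by moderate polynomial smoothing. The relative error allowed in his threshold is still a negative power of the dimension. He also finds a logarithmic loss at the critical smoothing exponent. Averyanov and Celisse [1] propose precisely this exponent, $\theta=s$ for eigenvalues of order $i^{-1/s}$. Assuming a known variance, they state an oracle inequality with remainder $\mathcal O(1/n)$ for gradient descent and kernel ridge regression.

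The third version monitors many discrepancies at once. Jahn [9] uses all discretization levels with inflated thresholds, and proves an oracle inequality for spectral cut-off. His rule is closely related to Lepskii's method [11]. Nguyen and Mücke [10] monitor about $\log n$ smoothed residuals and adapt to all smoothness levels in well-specified random-design regression.

In the present work we put the three versions in one class and determine its best oracle factor, kernel by kernel. We are not aware of an earlier lower bound that covers arbitrary spectral weights and thresholds, or that bounds the number of discrepancies needed. For gradient descent and ridge regression with polynomial decay kernels, in fixed design, there are three consequences.

- One discrepancy gives a constant oracle factor if and only if the variance is known to relative accuracy $\mathcal O(1/\log n)$.
- If the variance is known only up to a fixed factor, the number of discrepancies needed is of order $\log n$, which is the order used in [10].
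- Every exponent $\theta\neq s$ needs a polynomially accurate variance. For gradient descent, the exponent $\theta=s$ of [1] reaches the optimal tolerance $1/\log n$ once one term of its threshold is changed. Without this change, the inequality of [1, Theorem 3.3] does not hold uniformly over a ball of the RKHS.

Section 2 describes the model and Section 3 states the results. Section 4 contains the proofs.

## 2 Statistical framework

The design $x_1,\dots,x_n$ is fixed, $f^*$ belongs to the RKHS $\mathcal H$ of a kernel $\mathbb K$, and $F^*=(f^*(x_i))_{i\le n}$. We observe $Y\sim\mathcal N(F^*,\Sigma)$, where $\Sigma$ is unknown and satisfies

$$(1-\delta)\sigma^2\,\mathrm{Id}\preceq\Sigma\preceq\sigma^2\,\mathrm{Id}.\tag{1}$$

Here $\sigma>0$ and $\delta\in[0,1/2]$ are given. We call such a $\Sigma$ *admissible*. The case $\delta=0$ is the model of [1]. For white noise, Baraud [12] uses the same description of an inexact variance in his study of confidence balls.

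Let $\hat\mu_1\ge\dots\ge\hat\mu_r>0$, $r\geq1$, be the non-zero eigenvalues of $K=(\mathbb K(x_i,x_j)/n)_{i,j}$. In an orthonormal eigenbasis of $K$, the coordinates of $Y$ are

$$Z_i=G_i+\xi_i,\qquad i=1,\dots,n,$$

where $G_i=0$ for $i>r$. As $f^*$ ranges over $\mathcal H$, the vector $(G_i)_{i\le r}$ ranges over $\mathbb R^r$.

The estimator $F^t$ has coordinates $\gamma_i^{(t)}Z_i$ for $i\le r$, and $0$ for $i>r$. The filter is always *continuous and ordered*: each map $t\mapsto\gamma_i^{(t)}$ is continuous and non-decreasing on $[0,\infty)$, starts at $0$ and tends to $\gamma_i^{(\infty)}=1$, and $\gamma_1^{(t)}\ge\dots\ge\gamma_r^{(t)}$. The two main examples are:

- gradient descent (GD), $\gamma_i^{(t)}=1-(1-\alpha\hat\mu_i)^t$, with real $t$ and $0<\alpha\hat\mu_1\le1/2$;
- kernel ridge regression (KRR), $\gamma_i^{(t)}=\hat\mu_i/(\hat\mu_i+\lambda_t)$, with $\lambda_t$ decreasing continuously from $\infty$ to $0$.

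We write $\|\cdot\|_n^2=\|\cdot\|^2/n$ and

$$\rho_i(t)=(1-\gamma_i^{(t)})^2,\qquad \mathsf B_t=\sum_{i\le r}\rho_i(t)G_i^2,\qquad N_t=\sum_{i\le r}(\gamma_i^{(t)})^2 .$$

By (1),

$$\mathsf B_t+\tfrac12\sigma^2N_t\le n\,\mathbb E\|F^t-F^*\|_n^2\le \mathsf B_t+\sigma^2N_t.\tag{2}$$

## 3 Main results

### 3.1 Stopping rule definitions

Let $\mathcal D_m$ be the class of measurable rules of the form

$$\tau=\inf\Big\{t\ge0:\ \sum_{i=1}^n a_{ji}(t)Z_i^2\le\kappa_j(t)\ \text{ for all } j=1,\dots,m\Big\},\qquad a_{ji}(t)\ge0,\tag{3}$$

with $\inf\emptyset=\infty$. We call the $m$ inequalities *tests*. The coefficients and thresholds may depend in any way on $t$, the design, the kernel, $\sigma$ and $\delta$, but not on $Y$. This allows a starting time, an emergency stop, and a restriction to integer times.

The class $\mathcal D_1$ contains the classical discrepancy principle and its smoothed versions. In particular, it contains the rule of [1]:

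$$\hat t=\inf\Big\{t>0:\ R_{\theta,t}\le\frac{\sigma^2}n\sum_{i\le r}\hat\mu_i^\theta\big[(\gamma_i^{(t)})^2+\rho_i(t)\big]\Big\},\qquad R_{\theta,t}=\frac1n\sum_{i\le r}\hat\mu_i^\theta\rho_i(t)Z_i^2 .\tag{4}$$

The class $\mathcal D_m$ contains Lepskii's method with $m$ comparisons per iterate in the norm $\|\cdot\|_n$. With $m\approx\log n$, it contains the multi-scale kernel rule of [10].

The *oracle factor* $\Gamma(\tau)$ is the smallest $\Gamma\in[1,\infty]$ such that

$$\mathbb E\|F^\tau-F^*\|_n^2\le\Gamma\Big(\inf_{t\ge0}\mathbb E\|F^t-F^*\|_n^2+\frac{\sigma^2}n\Big)\tag{5}$$

for all $f^*\in\mathcal H$ and all admissible $\Sigma$.

### 3.2 General kernels

For $b\ge4$, let $t_i(b)$ be the first time at which $\rho_i(t)=1/b$. Define

$$v_i(b)=N_{t_i(b)},\qquad H(b)=\sum_{i\le r}\frac1{v_i(b)},\qquad \Lambda=\inf_{b\ge4}\Big\{b+\frac\delta mH(b)\Big\}.$$

Thus $v_i(b)$ is the variance that the algorithm pays to divide the squared bias of coordinate $i$ by $b$. Since the filter is ordered, $v_i(b)$ is non-decreasing in $i$, and

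$$v_i(b)\ge i/4,\qquad H(b)\le4\log(er).\tag{6}$$

**Theorem 3.1** *There are absolute constants $c,C>0$ such that, for every Gram matrix, every continuous ordered filter, every $\delta\in[0,1/2]$ and every $m\ge1$,*

$$c\,\Lambda\le\inf_{\tau\in\mathcal D_m}\Gamma(\tau)\le C\,\Lambda .$$

*The lower bound holds even if (5) is required only for the two white noises $\Sigma=\sigma^2\mathrm{Id}$ and $\Sigma=(1-\delta)\sigma^2\mathrm{Id}$.*

The lower bound has a simple explanation. A test must accept pure noise at the larger level, so at the smaller level it has some slack in which a signal can hide. A test that exposes energy $\beta_i$ in each coordinate $i$ of a set needs, roughly, $\sum_i1/\beta_i\le1/\delta$ over that set. Proposition 4.3 makes this precise for $m$ tests.

We now construct a rule that attains the bound. Fix $b\ge4$, write $v_i=v_i(b)$, and give the index $i$ the mass $1/v_i$. By (6), each dyadic class $\{i:2^{l-1}<v_i\le2^l\}$ has mass at most $8$. Merge consecutive classes, and close a group whenever its mass reaches $H(b)/m$. This splits $\{1,\dots,r\}$ into consecutive intervals $I_1,\dots,I_m$, possibly empty, each of mass at most $H(b)/m+8$.

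At time $t$, move all indices with $v_i\le N_t$ to the first group. Call the resulting intervals $I_1(t),\dots,I_m(t)$, and set

$$\tau_{b,m}=\inf\Big\{t\ge0:\ \sum_{i\in I_j(t)}a_i(t)(Z_i^2-\sigma^2)\le\sigma^2\ \text{ for all } j\Big\},\qquad a_i(t)=\frac{\rho_i(t)}{\max(v_i,N_t)} .\tag{7}$$

**Theorem 3.2** *There is an absolute constant $C$ such that, for all $f^*\in\mathcal H$ and all admissible $\Sigma$,*

$$\mathbb E\|F^{\tau_{b,m}}-F^*\|_n^2\le\frac Cn\inf_{t\ge0}\Big\{b\,\mathsf B_t+\Big(1+\frac\delta mH(b)\Big)\sigma^2N_t+\sigma^2\Big\}.$$

*For GD one may instead take $a_i(t)=w_i\rho_i(t)$, with any fixed weights such that $1/\omega\le w_iv_i\le\omega$. The constant then depends on $\omega$ only.*

The rule $\tau_{4,1}$ has one test and does not use $\delta$. By (6), it satisfies (5) with an absolute constant whenever $\delta\le1/\log(er)$, without any assumption on the eigenvalues.

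### 3.3 Polynomial decay kernels

In this subsection the filter is GD or KRR, $r=n$, and for some $s\in(0,1)$,

$$c_\mu\, i^{-1/s}\le\hat\mu_i\le C_\mu\, i^{-1/s},\qquad i=1,\dots,n.\tag{8}$$

The Sobolev kernel $\min(x,x')$ with $x_i=i/n$, used in [1], satisfies (8) with $s=1/2$. Implicit constants may depend on $s,c_\mu,C_\mu$. Put

$$A=1+\frac{\delta\log n}m .$$

**Corollary 3.3** *Under (8),*

$$\inf_{\tau\in\mathcal D_m}\Gamma(\tau)\asymp\Lambda\asymp\begin{cases}A/\log^s(eA)&\text{for GD},\\ A^{2/(2+s)}&\text{for KRR}.\end{cases}$$

The loss also appears in convergence rates over bounded classes. Let $\mathcal F_\nu$ be the set of $f^*\in\mathcal H$ with $\sum_iG_i^2/\hat\mu_i^{2\nu}\le n\sigma^2$. On the design, $\mathcal F_{1/2}$ coincides with the ball of radius $\sigma$ in $\mathcal H$. Let $\mathcal R_\nu(\tau)$ be the supremum of $\mathbb E\|F^\tau-F^*\|_n^2$ over $f^*\in\mathcal F_\nu$ and admissible $\Sigma$.

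**Theorem 3.4** *Assume (8) and fix $1/2\le\nu_1<\nu_2$, with $\nu_2\le1$ for KRR. Constants may also depend on $\nu_1,\nu_2$. For all $\nu\in[\nu_1,\nu_2]$,*

$$\mathcal R_\nu(\tau_{4,m})\lesssim\sigma^2(A/n)^{\frac{2\nu}{2\nu+s}} .$$

*Conversely, there is a constant $A_0$ such that, if $A\ge A_0$, every $\tau\in\mathcal D_m$ satisfies $\mathcal R_\nu(\tau)\gtrsim\sigma^2(A/n)^{\frac{2\nu}{2\nu+s}}$ for some $\nu\in[\nu_1,\nu_2]$.*

One may try to avoid the loss by replacing $\sigma^2$ in the threshold with an estimator $\sum_ie_i(t)Z_i^2$, such as a rescaled residual sum of squares. This gives a rule of the form (3) with coefficients of both signs. Such an estimator can learn the level of white noise. Over the whole class (1), however, it does not improve the order.

**Theorem 3.5** *Assume (8) and $m=1$. Every measurable rule of the form (3) with arbitrary real coefficients satisfies $\Gamma(\tau)\gtrsim\Lambda$, where (5) is required for all admissible $\Sigma$, including correlated ones.*

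Finally, we return to polynomial smoothing.

**Proposition 3.6** *Assume (8).*

*(i) Let $\theta\ge0$, $\theta\ne s$. If a rule $\inf\{t:R_{\theta,t}\le\kappa(t)\}$ in $\mathcal D_1$ has oracle factor at most $\Gamma_0$, then $\delta\le Cn^{-|1-\theta/s|}$. Here $C$ also depends on $\theta$ and $\Gamma_0$.*

*(ii) Let $\theta=s$ and $\delta=0$. For all large $n$ there is $f^*$ with $\|f^*\|_{\mathcal H}\le\sigma$ such that the rule (4) satisfies*

$$\mathbb E\|F^{\hat t}-F^*\|_n^2\gtrsim\sigma^2\Big(\frac{\log n}n\Big)^{\frac1{1+s}},\qquad\text{while}\qquad\inf_t\mathbb E\|F^t-F^*\|_n^2\lesssim\sigma^2n^{-\frac1{1+s}} .$$

*(iii) For GD, the rule*

$$\tilde t=\inf\Big\{t\ge0:\ R_{s,t}\le\frac{\sigma^2}n\Big[1+\sum_i\hat\mu_i^s\rho_i(t)\Big]\Big\}$$

*satisfies $\Gamma(\tilde t)\lesssim1+\delta\log n$.*

Part (ii) is the analogue, for the rule (4), of the logarithmic loss found in [5] for spectral cut-off. The rule in (iii) is obtained from (4) by replacing the sum $\sum_i\hat\mu_i^s(\gamma_i^{(t)})^2$ with $1$.

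## 4 Proofs

By scaling we take $\sigma=1$. The *risk* now means $\mathbb EL$, where

$$L=\sum_{i\le r}(\gamma_i^{(\tau)}Z_i-G_i)^2\le2\mathsf B_\tau+2Q_\tau,\qquad Q_t=\sum_{i\le r}(\gamma_i^{(t)})^2\xi_i^2 .$$

If $\xi$ is centred Gaussian with covariance at most $\mathrm{Id}$, and $X=\sum_i(y_i\xi_i^2+z_i\xi_i)$, then

$$\operatorname{Var}X\le2\sum_iy_i^2+\sum_iz_i^2,\qquad\mathbb E(X-\mathbb EX)^4\le81(\operatorname{Var}X)^2 .\tag{9}$$

The second inequality is Gaussian hypercontractivity in degree two [13, Chapter 5].

### 4.1 Lower bound in Theorem 3.1

The first two lemmas hold for any measurable function $\tau$ of the data.

**Lemma 4.1** *Suppose that $G=0$, the noise is admissible, and the risk is at most $R$, where $R\ge1$. Then $\mathbb P(\tau\ge T)\le36R/N_T$ whenever $N_T>0$.*

*Proof.* On $\{\tau\ge T\}$ we have $L=Q_\tau\ge Q_T$. Since $\mathbb EQ_T\ge N_T/2$ and $\operatorname{Var}Q_T\le2N_T$, Chebyshev's inequality gives $\mathbb P(Q_T\le N_T/4)\le32/N_T$. Markov's inequality gives $\mathbb P(L>N_T/4)\le4R/N_T$. ∎

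Let $\epsilon\sim\mathcal N(0,\mathrm{Id})$. For a non-empty set $I\subset\{1,\dots,r\}$ and $\beta>0$, define

$$Z^{I,\beta}_i=\big(1-\delta+\beta\mathbf 1_{i\in I}\big)^{1/2}\epsilon_i,\qquad i=1,\dots,n.$$

We use the standard fact that a Gaussian signal acts as an increase of the noise variance. Because all these vectors are built from the same $\epsilon$, we can compare their stopping times path by path.

**Lemma 4.2** *Let $\beta\ge3$. Suppose that $\gamma_i^{(T)}\le1/2$ for all $i\in I$ and that $\mathbb P(\tau(Z^{I,\beta})<T)\ge1/4$. Then there is $G$ supported on $I$, with $\|G\|^2\le C\beta|I|$, whose risk under $\Sigma=(1-\delta)\mathrm{Id}$ is at least $c\beta|I|$. Consequently,*

$$\Gamma(\tau)\ge c_1\min\Big\{b,\ \frac{\beta|I|}{v_{\max I}(b)}\Big\}\qquad\text{for all }b\ge4 .\tag{10}$$

*The constants $c$, $C$ and $c_1\le1/2$ are absolute.*

*Proof.* Draw $G_i\sim\mathcal N(0,\beta)$ independently for $i\in I$, and take $\Sigma=(1-\delta)\mathrm{Id}$. Then $Z$ has the law of $Z^{I,\beta}$. For $i\in I$ we have $\mathbb E[G_i\mid Z]=qZ_i$, where $q=\beta/(\beta+1-\delta)\ge3/4$, and $\mathbb P(Z_i^2\le\beta/100)\le1/8$.

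Let $L_I$ be the part of $L$ indexed by $I$. Conditioning on $Z$ gives

$$\mathbb EL_I\ge\sum_{i\in I}\mathbb E\big[(q-\gamma_i^{(\tau)})^2Z_i^2\big]\ge\frac1{16}\sum_{i\in I}\mathbb E\big[Z_i^2\mathbf 1_{\tau<T}\big]\ge c_0\beta|I|,\qquad c_0=\frac1{12800}.$$

Put $X=\|G\|^2/(\beta|I|)$, so that $\mathbb EX=1$ and $\mathbb EX^2\le3$. By convexity, $L_I\le\sum_{i\in I}(G_i^2+\xi_i^2)$. Hence

$$\mathbb E[L_I\mathbf 1_{X>M}]\le\beta|I|\,\mathbb E[(X+1)\mathbf 1_{X>M}]\le4\beta|I|/M .$$

With $M=8/c_0$, some $G$ with $X\le M$ therefore has risk at least $c_0\beta|I|/2$.

For this $G$, the deterministic time $t_{\max I}(b)$ has risk at most $M\beta|I|/b+v_{\max I}(b)$. Since $1\le4v_{\max I}(b)$, inequality (10) follows. ∎

**Proposition 4.3** *Let $\delta>0$. Suppose that $\tau\in\mathcal D_m$ has risk at most $R\ge1$ when $G=0$ and $\Sigma=\mathrm{Id}$. Let $S\subset\{i:288R\le i\le r\}$, and let numbers $\beta_i\ge3$ satisfy*

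$$\sum_{i\in S}\frac1{\beta_i}\ge\frac{2m}\delta .$$

*Then, for some $i\in S$, the conclusions of Lemma 4.2 hold with $I=\{i\}$ and $\beta=\beta_i$.*

*Proof.* Since $S$ is not empty, $72R<r$, so we can choose $T$ with $N_T=72R$. For $i\in S$, the inequality $i(\gamma_i^{(T)})^2\le N_T$ gives $\gamma_i^{(T)}\le1/2$. Lemma 4.1 gives $\mathbb P(\tau(\epsilon)<T)\ge1/2$.

Fix an outcome with $\tau(\epsilon)<T$, and a time $t<T$ at which $\epsilon$ passes all the tests. Put $P_j=\sum_{k\le n}a_{jk}(t)\epsilon_k^2\le\kappa_j(t)$. For the data $Z^{\{i\},\beta_i}$, the $j$-th statistic at the same time equals

$$(1-\delta)P_j+\beta_ia_{ji}(t)\epsilon_i^2 .$$

This can exceed $\kappa_j(t)$ only if $P_j>0$ and

$$\frac1{\beta_i}<\frac{a_{ji}(t)\epsilon_i^2}{\delta P_j}.$$

So the sum of $1/\beta_i$ over the indices that fail test $j$ is at most $1/\delta$. Over the indices that fail at least one test, it is at most $m/\delta$. Therefore, for every outcome,

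$$\sum_{i\in S}\frac1{\beta_i}\mathbf 1\{\tau(Z^{\{i\},\beta_i})<T\}\ge\frac12\,\mathbf 1\{\tau(\epsilon)<T\}\sum_{i\in S}\frac1{\beta_i}.$$

Taking expectations, we find $i\in S$ with $\mathbb P(\tau(Z^{\{i\},\beta_i})<T)\ge1/4$. ∎

*Proof of the lower bound.* Let $\Gamma=\Gamma(\tau)<\infty$ and $b=2\Gamma/c_1\ge4$. It suffices to show that $\delta H(b)/m\le C\Gamma$.

By (5), the risk at $G=0$ is at most $\Gamma$. Put

$$S=\{i:288\Gamma\le i\le r\},\qquad h=\frac\delta{2m}\sum_{i\in S}\frac1{v_i(b)} .$$

By (6), the indices outside $S$ contribute at most $4\log(288e\Gamma)\le C\Gamma$ to $H(b)$. If $h<12$, we are done.

Otherwise, the numbers $\beta_i=hv_i(b)\ge3$ satisfy $\sum_{i\in S}1/\beta_i=2m/\delta$. Proposition 4.3 and (10) give $\Gamma\ge c_1\min(b,h)$. Since $c_1b=2\Gamma$, this forces $h\le\Gamma/c_1$. The argument used only the covariances $\mathrm{Id}$ and $(1-\delta)\mathrm{Id}$. ∎

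### 4.2 Theorem 3.2 and the upper bound in Theorem 3.1

We prove Theorem 3.2 for any coefficients in (7) that satisfy the following conditions for some $\omega\ge1$. In this subsection, constants depend only on $\omega$.

- **(C1)** $a_i(t)=w_ip_i(t)$, where $0<w_i\le\omega/v_i$ and $0\le p_1(t)\le\dots\le p_r(t)\le1$.
- **(C2)** $\rho_i(t)\le\omega\max(v_i,N_t)\,a_i(t)$.
- **(C3)** $N_t\,a_i(t)\le\omega\rho_i(u)$ whenever $N_t>4N_u$.

The coefficients in (7) satisfy these conditions with $\omega=1$ and $w_i=1/v_i$.

For GD with fixed weights, (C1) and (C2) are immediate. To check (C3), write $1-\gamma_i^{(t)}=e^{-t\ell_i}$. Concavity gives $N_{xt}\le x^2N_t$ for $x\ge1$. Hence $N_t>4N_u$ implies $t>2u$. Also $t_i(b)\ell_i\ge\log2$. It follows that

$$N_tw_i\rho_i(t)\le\omega\max\Big(1,\frac{t\ell_i}{\log2}\Big)^2e^{-t\ell_i}\rho_i(t/2)\le2\omega\rho_i(u),$$

which is (C3) with $2\omega$ in place of $\omega$.

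By (6), (C1) and (C3) with $u=0$,

$$w_i\le4\omega/i,\qquad a_i(t)\le\omega\min(4/i,\,1/N_t).\tag{11}$$

From now on, $\tau$ is the rule (7) and $u\ge0$ is an arbitrary deterministic time.

*Step 1: two maximal inequalities.* Taking maxima over all intervals $I\subset\{1,\dots,r\}$, including the empty one, put

$$U=\max_I\sum_{i\in I}w_i(\mathbb E\xi_i^2-\xi_i^2),\qquad W=\max_I\sum_{i\in I}w_i\big(-2G_i\xi_i-\tfrac12G_i^2\big).$$

A sum over an interval is a difference of two tail sums. Hence (9) and (11) give

$$\mathbb EU^4\le C\sum_{k\geq1}\Big(\sum_{i\ge k}w_i^2\Big)^2\le C .$$

The variable $W$ is a convex function of $\xi$. By Jensen's inequality, adding an independent centred Gaussian vector to $\xi$ cannot decrease $\mathbb EW$. To bound $\mathbb EW$, we may thus assume that $\xi\sim\mathcal N(0,\mathrm{Id})$.

Let $W_k\ge0$ be the maximum over the intervals that start at $k$ or are empty, and let $\eta=k/(16\omega)$. For $i\ge k$ we have $\eta w_i\le1/4$, so

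$$\mathbb E\exp\big(\eta w_i(-2G_i\xi_i-\tfrac12G_i^2)\big)=\exp\big(\eta w_iG_i^2(2\eta w_i-\tfrac12)\big)\le1 .$$

The maximal inequality for non-negative supermartingales gives $\mathbb P(W_k\ge x)\le e^{-\eta x}$. Therefore $(\mathbb EW)^2\le\sum_k\mathbb EW_k^2\le C\sum_kk^{-2}\le C$.

*Step 2: the bias.* Let $t<u$ be a time at which all the tests are passed. By (6) and (11), the indices with $v_i\le N_t$ contribute at most $4\omega$ to $\sum_ia_i(t)$. Thus

$$\sum_{i\in I_j(t)}a_i(t)\le\omega\big(H(b)/m+12\big).$$

We use summation by parts, as is usual for ordered filters (see the proof of [2, Theorem 2.8]). By (C1), a sum of $p_i(t)x_i$ over an interval is at most the largest sum of $x_i$ over a subinterval, possibly empty. Expanding $Z_i^2$ in the $j$-th test and using $1-\mathbb E\xi_i^2\le\delta$, we obtain

$$\frac12\sum_{i\in I_j(t)}a_i(t)G_i^2\le D:=1+\delta\omega\big(H(b)/m+12\big)+U+W\qquad\text{for all }j.\tag{12}$$

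The indices with $\rho_i(u)\ge1/b$ contribute at most $b\,\mathsf B_u$ to $\mathsf B_t$. All other indices have $t_i(b)\le u$, and hence $v_i\le N_u$. By (C2) and (12), those in $I_1(t)$ contribute at most $2\omega DN_u$. Those in $I_j(t)$ with $j\ge2$ have $v_i>N_t$, so they contribute at most

$$2\omega D\max\{v_i:\ i\in I_j,\ v_i\le N_u\},$$

with $\max\emptyset=0$. The non-zero maxima lie in distinct dyadic classes, so their sum is at most $4N_u$. We conclude that

$$\mathsf B_t\le b\,\mathsf B_u+10\omega DN_u .$$

If $\tau<u$, the same bound holds for $\mathsf B_\tau$ by continuity. If $\tau\ge u$, it holds because $\mathsf B_\tau\le\mathsf B_u$. By Step 1,

$$\mathbb E\mathsf B_\tau\le b\,\mathsf B_u+C\big(1+\delta H(b)/m\big)N_u .\tag{13}$$

*Step 3: the stochastic error.* Put $M=4\omega(\mathsf B_u+N_u+1)$. For $l\ge0$, choose $T_l$ with $N_{T_l}=2^lM$ if $2^lM<r$, and set $T_l=\infty$ otherwise.

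For a finite $t=T_l$, let $X_j=\sum_{i\in I_j(t)}a_i(t)(Z_i^2-1)$. By (C3),

$$\mathbb EX_j\le\sum_ia_i(t)G_i^2\le\omega\mathsf B_u/N_t\le1/4 .$$

By (9) and (11),

$$\sum_j\operatorname{Var}X_j\le2\sum_ia_i(t)^2+4\sum_ia_i(t)^2G_i^2\le C/N_t .$$

The fourth-moment bound in (9) then gives

$$\mathbb P(\tau>T_l)\le\sum_j\mathbb P(X_j>1)\le C\sum_j(\operatorname{Var}X_j)^2\le C4^{-l}.$$

This probability is zero when $T_l=\infty$. Minkowski's inequality gives $(\mathbb EQ_t^4)^{1/4}\le4N_t$ for all $t\le\infty$. By Hölder's inequality,

$$\mathbb EQ_\tau\le\mathbb EQ_{T_0}+\sum_{l\ge0}\mathbb E\big[Q_{T_{l+1}}\mathbf 1_{\tau>T_l}\big]\le M+C\sum_{l\ge0}2^lM\,4^{-3l/4}\le CM .$$

Together with (13), this proves Theorem 3.2. By (2), $\Gamma(\tau_{b,m})\le C(b+\delta H(b)/m)$. Taking the infimum over $b$ completes the proof of Theorem 3.1. ∎

### 4.3 Polynomial decay kernels

*Proof of Corollary 3.3.* Let $\varphi(b)=(\log b)^s$ for GD and $\varphi(b)=b^{s/2}$ for KRR. At $t=t_i(b)$ we have $t\ell_i=\frac12\log b$ for GD, where $\alpha\hat\mu_i\le\ell_i\le2\alpha\hat\mu_i$. For KRR we have $\hat\mu_i/\lambda_t=\sqrt b-1$. In both cases (8) gives

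$$\gamma_k^{(t)}\asymp\min\big\{1,(i\varphi(b)/k)^{1/s}\big\}.$$

Summing the squares over $k$, we get

$$v_i(b)\asymp\min\{n,\,i\varphi(b)\},\qquad H(b)\asymp1+\frac{\log n}{\varphi(b)},\qquad\Lambda\asymp\inf_{b\ge4}\Big\{b+\frac A{\varphi(b)}\Big\}.\tag{14}$$

Take $b_*=4A/\log^s(eA)$ for GD and $b_*=4A^{2/(2+s)}$ for KRR. Then $b_*\ge4$ and $A/\varphi(b_*)\asymp b_*$. In the last infimum, one term increases with $b$ and the other decreases, so $\Lambda\asymp b_*$. ∎

*Proof of Theorem 3.4.* Put $k(\nu)=(n/A)^{s/(2\nu+s)}$. In our normalization, the claimed rate is $Ak(\nu)$.

Let $x=\alpha t$ for GD and $x=1/\lambda_t$ for KRR. Then $\rho_i(t)\hat\mu_i^{2\nu}\lesssim x^{-2\nu}$ and $\gamma_i^{(t)}\lesssim\min(1,x\hat\mu_i)$. Hence, on $\mathcal F_\nu$,

$$\mathsf B_t\lesssim nx^{-2\nu},\qquad N_t\lesssim x^s .\tag{15}$$

Theorem 3.2 with $b=4$ and $x^s=k(\nu)$ gives the upper bound.

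For the lower bound, set $R=Ak(\nu_2)$. If the risk at $G=0$, $\Sigma=\mathrm{Id}$ exceeds $R$, the claim holds with $\nu=\nu_2$. Otherwise, let

$$S=\{i:288R\le i\le\eta k(\nu_1)\},\qquad d=\frac12\Big(\frac s{2\nu_1+s}-\frac s{2\nu_2+s}\Big),$$

where the constant $\eta\in(0,1)$ is chosen below. Since $A\le1+\log n$, a large $A_0$ forces $n$ to be large, and then $\sum_{i\in S}1/i\ge d\log n$. For large $A_0$, the numbers $\beta_i=dAi/4$ are at least $3$ and satisfy

$$\sum_{i\in S}\frac1{\beta_i}\ge\frac{4\log n}A\ge\frac{2m}\delta .$$

Proposition 4.3 gives $i\in S$ and a signal supported on $\{i\}$, with $G_i^2\lesssim Ai$ and risk $\gtrsim Ai$. These constants do not depend on $\eta$. Choose $\nu\in[\nu_1,\nu_2]$ with $\eta k(\nu)=i$. Then

$$\frac{G_i^2}{n\hat\mu_i^{2\nu}}\lesssim\frac An\,i^{(2\nu+s)/s}=\eta^{(2\nu+s)/s}\le\eta .$$

For $\eta$ small enough, the signal belongs to $\mathcal F_\nu$, and its risk is $\gtrsim Ak(\nu)$. ∎

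*Proof of Theorem 3.5.* Put $\Gamma=\Gamma(\tau)$, $p=\lfloor\frac13\log_2n\rfloor$ and $\beta=\delta p/2$. If $\beta<3$, then $\Lambda$ is bounded and there is nothing to prove. Otherwise $\beta\asymp A$.

Consider the $p$ blocks $E_j=\{i:2^j<i\le2^{j+1}\}$, for $2p\le j<3p$. Choose $T$ with $N_T=4^{p-1}$. Then $\gamma_i^{(T)}\le1/2$ on every block. Define the random set

$$\hat J=\{j:\ \tau(Z^{E_j,\beta})\ge T\}.$$

For a deterministic set $J$ of at least $p/2$ block indices, put $\bar Z^J=Z^{E_J,\,\beta/|J|}$, where $E_J=\bigcup_{j\in J}E_j$. Since $\beta/|J|\le\delta$, the vector $\bar Z^J$ is pure noise with an admissible covariance. Moreover,

$$(\bar Z^J_i)^2=\frac1{|J|}\sum_{j\in J}(Z_i^{E_j,\beta})^2\qquad\text{for every }i .$$

On $\{\hat J=J\}$, each $Z^{E_j,\beta}$ with $j\in J$ fails the test at every $t<T$. The test statistic is linear in the squared coordinates, so $\bar Z^J$ also fails at every $t<T$. Lemma 4.1 and a union bound over $J$ give

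$$\mathbb P(|\hat J|\ge p/2)\le2^p\cdot\frac{36\Gamma}{4^{p-1}}=144\,\Gamma\,2^{-p}.$$

If the right-hand side exceeds $1/2$, then $\Gamma\gtrsim2^p\gtrsim A\gtrsim\Lambda$. Otherwise, with probability at least $1/2$, more than half of the block indices lie outside $\hat J$. Hence $\mathbb P(\tau(Z^{E_j,\beta})<T)\ge1/4$ for some $j$. By (10) and (14),

$$\Gamma\gtrsim\min\{b_*,\,A/\varphi(b_*)\}\asymp\Lambda .\qquad∎$$

*Proof of Proposition 3.6.* Write $w_i=\hat\mu_i^\theta\asymp i^{-\theta/s}$.

(i) Let $k=\lceil288\Gamma_0\rceil$. By enlarging $C$, we may assume $n\ge2k$. Choose $T$ with $N_T=72\Gamma_0$, and put $\bar w=\sum_{l\ge k}w_l$. As in Proposition 4.3, $\mathbb P(\tau(\epsilon)<T)\ge1/2$, and $\rho_l(t)\ge1/4$ for $l\ge k$ and $t\le T$.

Since $\mathbb P(|\epsilon_l|\le1/16)\le1/16$, Markov's inequality applied to $\sum_{l\ge k}w_l\mathbf 1\{|\epsilon_l|\le1/16\}$ shows that $\sum_{l\ge k}w_l\epsilon_l^2\ge\bar w/512$ with probability at least $7/8$. Fix $i\ge k$. We also have $\epsilon_i^2\le8$ with probability at least $7/8$.

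Put $\beta=2^{-14}\delta\bar w/w_i$. On these two events, for all $t<T$,

$$\beta w_i\rho_i(t)\epsilon_i^2\le\delta\sum_lw_l\rho_l(t)\epsilon_l^2 .$$

So $Z^{\{i\},\beta}$ passes the test at any $t<T$ at which $\epsilon$ does, and $\mathbb P(\tau(Z^{\{i\},\beta})<T)\ge1/4$. Either $\beta<3$, or (10) with $b=2\Gamma_0/c_1$ gives $\beta\le\Gamma_0v_i(b)/c_1$. By (14), in both cases

$$\delta\bar w\le C\,i\,w_i\qquad\text{for all }i\ge k .$$

If $\theta<s$, take $i=k$ and use $\bar w\gtrsim n^{1-\theta/s}$. If $\theta>s$, take $i=n$ and use $\bar w\ge w_k$.

(ii) Let $k=\lceil(n/\log n)^{s/(1+s)}\rceil$, and let $G$ be supported on $\{k\}$ with $G_k^2=\eta k\log k$. For a small constant $\eta$, the signal lies in $\mathcal F_{1/2}$. The bound on the oracle risk then follows from (15).

Take $t=t_k(4)$. By (4), $\hat t\le t$ as soon as

$$\sum_iw_i\rho_i(t)(Z_i^2-1)\le\sum_iw_i(\gamma_i^{(t)})^2 .$$

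The right-hand side is at least $\frac14\sum_{i\le k}w_i\gtrsim\log k$. The left-hand side has mean $\lesssim\eta\log k$ and, by (9), bounded variance. For small $\eta$ and large $n$, we therefore have both $\hat t\le t$ and $|\xi_k|\le|G_k|/2$ with probability at least $1/2$. On this event $\gamma_k^{(\hat t)}\le1/2$, so $L\ge G_k^2/16$. The risk is thus $\gtrsim k\log k\asymp n(\log n/n)^{1/(1+s)}$.

(iii) By (14), $\hat\mu_i^sv_i(4)\asymp1$. Apply the second part of Theorem 3.2 with $b=4$ and $m=1$, and use (2) and (6). ∎

## 5 Conclusion

For every Gram matrix and every continuous ordered filter, the best oracle factor of a rule with $m$ smoothed discrepancies is of order $\Lambda$. For GD and KRR with polynomial decay kernels, it depends on the noise uncertainty and on the number of tests only through $\delta\log(n)/m$. For GD, the smoothing exponent of [1], with a corrected threshold, tolerates as inexact a variance as any single spectral discrepancy can, up to a constant.

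The results are limited to Gaussian noise, in-sample risk, and tests that are diagonal in the eigenbasis of the Gram matrix. The upper bounds use continuous time and the spectrum of that matrix. We have not treated out-of-sample risk, or several tests with coefficients of both signs.
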